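# Symmetric Altruism Design Beyond Uniform Benefits: A Dichotomy, and Near-Equilibria at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether people contribute to a public good depends on whom they care about, and on how much those others stand to gain. A principal can therefore promote a target outcome by paying to add or remove individual ties of mutual altruism. Yu, Kempe, and Vorobeychik showed that the cheapest such modification can be found efficiently when all marginal benefits are identical, and that even feasibility is NP-complete in general.

We extend their positive result to arbitrary benefit functions, targets, and edge costs. Call an agent *regular* if two of her ties are never both needed to replace a single one. For every feasible instance, we compute in polynomial time a network of at most the optimal cost in which every regular agent plays a best response, and every other agent is within two ties of doing so. At twice the optimal cost, one tie suffices.

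In particular, the problem is solvable exactly when all agents are regular. This is the boundary of tractability: admitting any fixed type of irregular agent alongside regular ones makes feasibility NP-complete, and makes inducing universal investment APX-hard.

## 1 Introduction

Someone deciding whether to get vaccinated may think of the people she would protect. These people rarely benefit equally, and concern for one frail relative can outweigh concern for several healthy colleagues. A campaign that builds personal ties must therefore decide both how many ties each person needs and whom they should lead to. If concern is mutual, each of these decisions affects two people at once.

Yu, Kempe, and Vorobeychik [2021] formalized this task as *Altruism Network Modifications* (ANM). A principal pays to add or remove edges of an altruism graph, so that a target profile becomes an equilibrium of a networked public goods game. For undirected graphs, their main algorithmic result (Theorem 5.7) solves ANM in polynomial time when benefits are *uniform, separable, and linear* (USL), so that all ties are equally persuasive. The theorem is stated for the target in which everyone invests, although its proof covers other targets as well.

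Outside this class, they show that inducing universal investment is NP-hard (Theorem 5.5) but admits a $(2+\epsilon)$-approximation. For general targets, feasibility itself is NP-complete (Theorem 5.6). Two questions remain. Which departures from uniformity cause the hardness? And what can the principal guarantee when they occur?

We answer both for undirected altruism with single-edge modifications. The source of hardness is a local pattern that we call a *fork*: one additional tie would persuade an agent, while two other ties would do so only together. Agents without a fork are *regular*.

Our main theorem applies to all benefit functions, targets, and costs. It produces a network that costs no more than the optimum, satisfies all regular agents exactly, and leaves each remaining agent at most two edges short. Under USL benefits all agents are regular, so the theorem of Yu et al. is a special case. We also obtain an approximation scheme for inducing universal investment when the number of irregular agents is constant.

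Conversely, every type of agent with a fork causes hardness when combined with regular agents. It follows that, under all the restrictions of Theorem 5.5 of Yu et al., the problem is APX-hard for any two distinct positive marginal benefits. It can be APX-hard even when just one agent's marginal benefit differs from the rest.

**Related Work** The algorithm of Yu et al. uses the degree-constrained network design of Kempe, Yu, and Vorobeychik [2020]. Maiti and Dey [2022] subsequently proved symmetric ANM hard on trees and on graphs of bounded degree. Pritchard and Chakrabarty [2011] proved APX-hardness for the more general covering programs with two nonzero entries per column. Our hardness results hold separately for every irregular type.

Our rounding builds on the sorted rounding of Shmoys and Tardos [1993], which loses one item per constraint in bipartite assignment. Our one-edge guarantee is an application of their idea. For general graphs, the closest work is on demand matching [Shepherd and Vetta, 2007], where Pan and Goemans [2026] use iterative relaxation to obtain guarantees with additive capacity violations. Our two-edge guarantee loses nothing in cost and also permits no violation at regular agents. It must therefore respect the parity constraints of non-bipartite matching.

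Several ingredients are classical. Regular agents correspond to threshold matroids [Giles and Kannan, 1980]. Nested degree constraints can be handled by the general matching theorem of Edmonds and Johnson [1970]. The link between failure of an exchange axiom and hardness, for variables that occur in two constraints, goes back to Feder [2001].

## 2 Public Goods Games with Symmetric Altruism

We use the model of Yu et al. The $n$ agents are the nodes of a simple graph $H=(V,E_H)$. Agent $i$ chooses $x_i\in\{0,1\}$, where $1$ means investing at cost $c_i$. Her benefit is $g_i(x_i,n_i)$, where $n_i$ counts her investing neighbors and $g_i$ is non-negative and non-decreasing. Given an undirected altruism graph $G=(V,E_G)$ and a strength $a>0$, her utility is

$$
g_i(x_i,n_i)-c_ix_i+a\sum_{j:\,\{i,j\}\in E_H\cap E_G} g_j(x_j,n_j).
$$

**Equilibrium Conditions:** Fix a target profile with set of investors $\mathcal I$, and evaluate the following at this profile:

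$$
\begin{aligned}
\Delta_j^-&=g_j(x_j,n_j)-g_j(x_j,n_j-1),\\
\Delta_j^+&=g_j(x_j,n_j+1)-g_j(x_j,n_j),\\
\theta_i&=c_i-g_i(1,n_i)+g_i(0,n_i).
\end{aligned}
$$

The *weight* of $e=\{i,j\}\in E_H$ for agent $i$ is $w_i(e)=a\Delta_j^-$ if $i\in\mathcal I$, and $w_i(e)=a\Delta_j^+$ otherwise.

Call an agent *satisfied* if her target action is a best response. An investor is satisfied exactly when her edges in $E_H\cap E_G$ have total weight at least $\theta_i$. A non-investor is satisfied exactly when this total is at most $\theta_i$. All numerical data are rationals given in binary.

If $g_i(x_i,n_i)=h_i(x_i)+\Delta_i n_i$, we say that $i$ has *slope* $\Delta_i$. USL is the case in which all agents have the same slope.

## 3 Modifying the Altruism Graph

**Definition 3.1 (Symmetric ANM).** **Given:** a game, a target profile, an initial altruism graph $G^{\rm in}$, and a cost $\gamma_e\in[0,\infty]$ for changing the status of each pair $e$. **Goal:** find a cheapest modification that satisfies all agents. Its cost is denoted by $\mathrm{OPT}$, which is infinite if the instance is infeasible.

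Pairs outside $E_H$ are irrelevant. It also never helps to delete an edge between two investors, or to add one between two non-investors. We freeze all these pairs, as well as those of infinite cost, in their initial state. Let $E$ be the set of remaining pairs, and $E_i$ those incident to $i$. A network is then described by the set $F\subseteq E$ of pairs that it contains.

To treat both roles together, write

$$
S_i(F)=\begin{cases}E_i\cap F&\text{if } i\in\mathcal I,\\ E_i\setminus F&\text{if } i\notin\mathcal I.\end{cases}
$$

Let $\phi_i$ be the weight of the frozen edges of $E_H$ that are present at $i$. The *demand* of $i$ is $t_i=\theta_i-\phi_i$ for an investor, and $t_i=w_i(E_i)+\phi_i-\theta_i$ for a non-investor. A set $S\subseteq E_i$ is *sufficient* if $w_i(S)\ge t_i$. Thus $i$ is satisfied if and only if $S_i(F)$ is sufficient. We assume that each $E_i$ is sufficient, since otherwise the instance is visibly infeasible.

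**Definition 3.2.** Agent $i$ is *within $r$ edges* under $F$ if adding at most $r$ elements of $E_i$ to $S_i(F)$ makes it sufficient.

Such an agent gains at most $r\max_{e\in E_i}w_i(e)$ by deviating from the target.

**Definition 3.3.** A *fork* of agent $i$ consists of a set $K\subseteq E_i$ and distinct edges $e,f,f'\in E_i\setminus K$ such that

- $K+e$ and $K+f+f'$ are sufficient, and
- $K+f$ and $K+f'$ are not.

An agent is *regular* if she has no fork, and *irregular* otherwise.

In a fork, $0<w_i(f),w_i(f')<w_i(e)$. Hence an agent is regular whenever her own positive weights coincide, even if benefits are non-linear or differ across the network.

Unequal weights can also be regular. For example, suppose they lie in $[w,w']$ and $(r-1)w'<t_i\le rw$. Then the sufficient sets are exactly those with at least $r$ edges. With weights $(5,5,5,4,4,4)$ and demand $13$, the agent needs three edges, at least one of them of weight $5$, and she too is regular.

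The next lemma shows that the last example has the general form. Order $E_i$ as $e_{i,1},\dots,e_{i,d_i}$ by non-increasing weight, and define

$$
P_{i,j}=\{e_{i,1},\dots,e_{i,j}\},\qquad r_{i,j}=\min\{|S\cap P_{i,j}|: S\text{ is sufficient}\}.
$$

**Lemma 3.1.** *Agent $i$ is regular if and only if her sufficient sets are exactly the sets $S$ with $|S\cap P_{i,j}|\ge r_{i,j}$ for all $j$. The numbers $r_{i,j}$ can be computed, and regularity can be tested, in polynomial time.*

All proofs appear in the Supplementary Material.

## 4 Algorithms for Arbitrary Benefits

### 4.1 Near-Equilibria at Optimal Cost

Our main result places no restriction on the benefit functions, the target, the costs, or the graphs.

**Theorem 4.1.** *There is a deterministic polynomial-time algorithm that, given an instance of symmetric ANM, either correctly reports that it is infeasible or returns two networks. Both satisfy every regular agent, and:*

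1. *the first costs at most $\mathrm{OPT}$ and leaves every irregular agent within two edges;*
2. *the second costs at most $2\,\mathrm{OPT}$ (at most $\mathrm{OPT}$ if $H$ is bipartite) and leaves every irregular agent within one edge.*

The algorithm first finds the cheapest lottery over networks that satisfies regular agents in every outcome and irregular agents in expectation. An individual outcome of this lottery may leave an irregular agent far short. We show that the lottery can be rebalanced, without changing any edge probability, so that every count $|S_i(F)\cap P_{i,j}|$ varies by at most two across outcomes. Bounds on these counts define a general matching problem, which we solve exactly.

### 4.2 Exact Equilibria

If no agent is irregular, the first network is an optimal solution. A few irregular agents can be handled by enumeration.

**Corollary 4.2.** *For arbitrary targets and costs, symmetric ANM is solvable in polynomial time when all agents are regular. If there are $k$ irregular agents, each with at most $q$ distinct weights, it is solvable in time $n^{kq}$ times a polynomial in the input size.*

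When everyone is to invest, adding an edge harms nobody, so the missing edges can simply be bought.

**Corollary 4.3.** *Suppose that all agents invest under the target, and that $k\geq 1$ of them are irregular.*

1. *A network satisfying all agents, of cost at most $\mathrm{OPT}+2\sum_{i\text{ irregular}}\max_{e\in E_i}\gamma_e$, can be found in polynomial time.*
2. *If all costs are 1 and each irregular agent needs at least $d$ new edges, this is a $(1+4/d)$-approximation.*
3. *For arbitrary costs and $0<\epsilon\le1$, a $(1+\epsilon)$-approximation can be found in time $n^{O(k/\epsilon)}$ times a polynomial in the input size.*

## 5 Every Fork Causes Hardness

The *type* of an agent is her list of weights on $E_i$ together with her demand. Regularity depends only on the type. Unless P = NP, no further type can be admitted in unlimited numbers in Corollary 4.2.

**Theorem 5.1.** *Fix any type $\tau$ with a fork, and consider instances of symmetric ANM in which every agent is regular or has type $\tau$.*

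1. *Deciding feasibility is NP-complete, even when all costs are 0 and $H$ has bounded degree. This holds whether the agents of type $\tau$ are all investors or all non-investors.*
2. *Minimizing cost is APX-hard, even when all agents invest under the target, all costs are 1, and $H$ is a clique.*

*Both statements hold with $a=1$ and separable linear benefits whose slopes are among the weights of $\tau$.*

By the first part, the single edge in Theorem 4.1(2) cannot be eliminated at any cost factor unless P = NP. The theorem also gives a complete classification by slopes.

**Corollary 5.2.** *Fix a set $D$ of non-negative rationals, and consider symmetric ANM with separable linear benefits whose slopes lie in $D$. If $D$ has at most one positive element, the problem is solvable in polynomial time for all targets and costs. Otherwise, both hardness statements of Theorem 5.1 hold.*

A single unusual agent can create forks at all her neighbors.

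**Proposition 5.3.** *Symmetric ANM is APX-hard even when all agents invest under the target, all costs are 1, $H$ is a clique, one agent has slope 3, and all others have slope 1.*

## 6 Conclusion

For symmetric altruism with single-edge modifications, the obstacle to exact design is the presence of forks. Agents without forks can be satisfied exactly within the optimal budget, while all others are brought within two edges.

We do not know whether one edge is attainable at optimal cost on general graphs. Our results also do not improve the worst-case approximation ratio for exact equilibria when many irregular agents each need only a few edges. Finally, actions that change many ties at once fall outside the matching structure used here.

# Supplementary Material

## A Proof of Lemma 3.1

We fix an agent and drop the index $i$. For $y\in[0,1]^{E_i}$, summation by parts gives

$$
w\cdot y=\sum_{j=1}^{d}\bigl(w(e_j)-w(e_{j+1})\bigr)\,y(P_j),\qquad w(e_{d+1}):=0. \tag{1}
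$$

All coefficients are non-negative, so weight is monotone in the prefix sums $y(P_j)$.

The number $r_j$ is the least $r\le j$ for which $P_r\cup(E_i\setminus P_j)$ is sufficient, so it is easy to compute. We have $r_0=0$ and $r_j-r_{j-1}\in\{0,1\}$. Hence $B=\{e_j:r_j>r_{j-1}\}$ satisfies $|B\cap P_j|=r_j$ for all $j$. We show that the following are equivalent, with (ii) providing the test.

- (i) The agent is regular.
- (ii) $B$ is sufficient.
- (iii) A set $S$ is sufficient if and only if $|S\cap P_j|\ge r_j$ for all $j$.

**(i) implies (ii).** We first establish an exchange property.

> If $K$ is insufficient while $K+e$ and $T$ are sufficient, then $K+f$ is sufficient for some $f\in T\setminus K$.

Suppose this fails for some $e$ and $T$, and take an inclusion-maximal $K$ for which it fails. As $K$ is insufficient, there is some $f\in T\setminus K$. The set $K+f$ is insufficient, and $K+f+e$ is sufficient. By maximality, $K+f+f'$ is sufficient for some $f'\in T\setminus(K+f)$. Since $K+f'$ is insufficient, $(K,e,f,f')$ is a fork, a contradiction.

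Now let $S$ be a sufficient set minimizing $\Phi(S)=\sum_j|S\cap P_j|$, and fix $j$. Among sufficient sets $T\supseteq E_i\setminus P_j$ with $|T\cap P_j|=r_j$, choose one minimizing $|T\setminus S|$.

Suppose $e\in(T\cap P_j)\setminus S$. Then $T-e$ is insufficient by the definition of $r_j$. Exchange gives $f\in S\setminus(T-e)$ with $T-e+f$ sufficient. Necessarily $f\in P_j$, which contradicts the choice of $T$. Thus $T\cap P_j\subseteq S$.

Suppose next that $e\in(S\cap P_j)\setminus T$. Then $S-e$ is insufficient by the choice of $S$. Exchange gives $f\in T\setminus S$ with $S-e+f$ sufficient. Since $T\cap P_j\subseteq S$, we have $f\notin P_j$. Hence $\Phi(S-e+f)<\Phi(S)$, again a contradiction.

Therefore $|S\cap P_j|=r_j$ for every $j$, and $S=B$.

**(ii) implies (iii).** Sufficient sets meet the bounds by definition. By (1), any set meeting them weighs at least $w(B)$.

**(iii) implies (i).** Suppose $(K,e,f,f')$ is a fork, and let $j$ be the first index whose bound $K$ violates. Since $K+e$ is sufficient, $K$ violates no bound by more than one. Since $K+f+f'$ is sufficient, one of $f,f'$ lies in $P_j$. That edge alone repairs every violated bound, contradicting the definition of a fork. ∎

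## B Proof of Theorem 4.1

We use two published results.

**General matching** [Edmonds and Johnson, 1970; Schrijver, 2003, Chapter 36]. Let $A$ be an integer matrix in which the absolute values in each column sum to at most 2. Then a linear function can be minimized in polynomial time over the integer vectors $v$ with $Av=b$ and $\ell\le v\le u$.

**Optimization and separation** [Grötschel, Lovász, and Schrijver, 1988, Chapter 6]. For rational polytopes defined by inequalities of polynomially bounded encoding length, linear optimization and separation reduce to each other in polynomial time.

### Networks with bounded prefix counts

Represent $F$ by its indicator vector $z\in\{0,1\}^E$. The modification cost is the affine function

$$
C(z)=\sum_{e\in E\text{ initially absent}}\gamma_ez_e+\sum_{e\in E\text{ initially present}}\gamma_e(1-z_e).
$$

The *prefix counts* $p_{i,j}=z(P_{i,j})$ are determined by the equations

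$$
p_{i,j}-p_{i,j-1}-z_{e_{i,j}}=0\qquad(i\in V,\ 1\le j\le d_i), \tag{2}
$$

where $p_{i,0}$ is the constant 0. Let $A$ be the matrix of this system. Each column has one or two nonzero entries, all equal to $\pm1$.

A *prefix system* is the set of all $z\in\{0,1\}^E$ that obey given integer lower and upper bounds on the prefix counts. By the general matching theorem, we can optimize over any prefix system in polynomial time.

Say that an integer vector $g$ *conforms* to an integer vector $h$ if each coordinate of $g$ lies between 0 and the corresponding coordinate of $h$. A nonzero integer vector in $\ker A$ is *minimal* if no other nonzero integer vector in $\ker A$ conforms to it. By repeated subtraction, every integer vector in $\ker A$ is a sum of minimal vectors conforming to it. The following property of such matrices is standard, and we include a proof.

**Lemma B.1.** *Every entry of a minimal vector has absolute value at most 2.*

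*Proof.* Given a minimal $g$, form a multiset containing $|g_c|$ copies of $\operatorname{sign}(g_c)A_c$ for each column $A_c$. These vectors sum to zero, and no proper nonempty submultiset does.

In each row, pair the $+1$ entries with the $-1$ entries, and regard each pair as a link between two vectors. Every vector has at most two links, and each connected component sums to zero. The vectors therefore form a single path or cycle.

If some $|g_c|\ge3$, then some row supplies at least three links. Traverse the path or cycle. Two of these links are crossed in the same direction, say from the $+1$ entry to the $-1$ entry. The segment between them starts with a $-1$ in this row and ends with a $+1$ in this row. All its other entries cancel along its internal links. It is thus a proper nonempty submultiset with sum zero, a contradiction. ∎

**Lemma B.2.** *Let $Z$ be a prefix system, and let $z^*\in\operatorname{conv}(Z)$ be rational. Then $z^*$ is the average of finitely many members of $Z$, any two of which differ by at most 2 in every prefix count.*

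*Proof.* By rationality, $z^*$ is the average of some list $z^1,\dots,z^N\in Z$. For this $N$, choose the list minimizing

$$
\Psi=\sum_{m=1}^N\sum_{i,j}p_{i,j}(z^m)^2 .
$$

Suppose two members, extended by their prefix counts to solutions $v,v'$ of (2), satisfy $v'_\pi-v_\pi\ge3$ at a prefix coordinate $\pi$. Put $h=v'-v\in\ker A$. Some minimal vector $g$ conforming to $h$ has $g_\pi>0$. By Lemma B.1, $g_\pi\le2<h_\pi$.

Replace $v,v'$ by $v+g,\ v'-g$. Both new vectors are integral, solve (2), and lie coordinatewise between $v$ and $v'$. They therefore represent members of $Z$, and the average is unchanged.

A prefix coordinate $c$ changes $\Psi$ by $-2g_c(h_c-g_c)$. This is non-positive for every $c$ and negative for $c=\pi$, contradicting the choice of the list. ∎

The algorithm uses only the existence of this list and does not compute it.

### From prefix counts to incentives

For $z\in[0,1]^E$, let $y_i(z)\in[0,1]^{E_i}$ have coordinates $z_e$ if $i\in\mathcal I$, and $1-z_e$ otherwise. Let $s_{i,j}(z)$ be the sum of $y_i(z)$ over $P_{i,j}$. It equals $p_{i,j}$ for investors and $j-p_{i,j}$ for non-investors, so integer bounds on the $s_{i,j}$ define prefix systems.

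**Lemma B.3.** *Let $z^*\in[0,1]^E$ satisfy $w_i\cdot y_i(z^*)\ge t_i$, and let $r\ge 0$ be an integer. If a network $z$ has $s_{i,j}(z)\ge s_{i,j}(z^*)-r$ for all $j$, then $i$ is within $r$ edges under $z$.*

*Proof.* Add to $S_i(F)$ its first $r$ missing elements in the order on $E_i$, or all of them if fewer are missing. The resulting set $S$ satisfies

$$
|S\cap P_{i,j}|=\min\{j,\ s_{i,j}(z)+r\}\ge s_{i,j}(z^*)
$$

for every $j$. By (1), $w_i(S)\ge w_i\cdot y_i(z^*)\ge t_i$. ∎

### The algorithm

By Lemma 3.1, the networks satisfying all regular agents form a prefix system $Z$, whose bounds we can compute. Consider the linear program

$$
\begin{aligned}
\text{minimize }\ &C(z)\\
\text{subject to }\ &z\in\operatorname{conv}(Z),\\
&w_i\cdot y_i(z)\ge t_i\quad\text{for every irregular } i.
\end{aligned}\tag{3}
$$

We can optimize over the 0/1 polytope $\operatorname{conv}(Z)$, so we can separate over it. The other constraints are explicit, and thus (3) is solvable in polynomial time.

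Every $F\subseteq E$ that satisfies all agents is feasible for (3). If (3) is infeasible, we report that the instance is infeasible. Otherwise we obtain a rational optimum $z^*$ with $C(z^*)\le\mathrm{OPT}$.

**The first network.** Minimize $C$ over the prefix system

$$
Z'=\{z\in Z:\ s_{i,j}(z)\ge\lceil s_{i,j}(z^*)\rceil-2\ \text{ for all } i,j\}.
$$

Take the list given by Lemma B.2. For each $(i,j)$, some member has $s_{i,j}\ge\lceil s_{i,j}(z^*)\rceil$, and all other members are within 2 of it. Hence the entire list lies in $Z'$.

The average cost of the list is $C(z^*)$, so the minimizer costs at most $\mathrm{OPT}$. It satisfies the regular agents because it lies in $Z$. By Lemma B.3, the others are within two edges.

**The second network.** Impose instead the bounds

$$
s_{i,j}(z)\ge\lfloor s_{i,j}(z^*)\rfloor\qquad\text{for all } i,j. \tag{4}
$$

For a regular agent, the right-hand side is at least $r_{i,j}$. Any network obeying (4) therefore satisfies the regular agents, and by Lemma B.3 it leaves the others within one edge.

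Suppose first that $H$ is bipartite. Negate the rows of (2) that belong to one side. Every column then has at most one $+1$ and at most one $-1$, so the matrix is totally unimodular. Since $z^*$ is a fractional solution of (2) and (4) in $[0,1]^E$, we can find an integral solution of cost at most $C(z^*)$.

In general, replace each edge $e\in E$ whose endpoints have the same role by two copies. Each copy has the cost and initial status of $e$, and appears in the equations of just one endpoint. Negating the rows of the non-investors shows that the new matrix is totally unimodular. Giving both copies the value $z^*_e$ yields a fractional solution of cost at most $2C(z^*)$, so we can find an integral solution of no greater cost.

Now modify such an edge $e$ whenever at least one of its copies is modified. This does not increase the cost. By the definition of $E$, the modification adds an edge between two investors or deletes one between two non-investors. In either case it places $e$ in $S_i(F)$ for both endpoints $i$, so (4) continues to hold. ∎

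## C Proofs of Corollaries 4.2 and 4.3

**Corollary 4.2.** The first statement follows from Theorem 4.1(1).

For the second, (1) shows that whether an irregular agent is satisfied depends only on the counts $s_{i,j}$ at the last index of each weight class. There are at most $n^{kq}$ joint choices of these counts. For each choice that satisfies all irregular agents, fix the counts and optimize over the resulting prefix system inside $Z$. Return the cheapest solution found. ∎

**Corollary 4.3.** For part 1, take the first network of Theorem 4.1 and add at most two edges for each irregular agent, as in Lemma B.3. All agents are investors, so nobody becomes unsatisfied.

For part 2, each edge has two endpoints, so $\mathrm{OPT}\ge kd/2$. The added cost is at most $2k\le(4/d)\,\mathrm{OPT}$.

For part 3, let $m=\lceil2k/\epsilon\rceil$. Enumerate all $Q\subseteq E$ with $|Q|\le m$, and record those that satisfy all agents. When $|Q|=m$, also form a smaller instance: freeze $Q$ as present, and freeze as absent every other edge that costs more than $\min_{e\in Q}\gamma_e$. Freezing creates no irregular agents, since a fork of the smaller instance becomes a fork of the original after adding $Q\cap E_i$ to $K$. If the smaller instance is feasible, apply part 1 and record the result together with $Q$. Return the cheapest recorded solution.

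An optimal solution with at most $m$ edges is found directly. Otherwise, consider the set $Q$ of its $m$ most expensive edges. The smaller instance has optimum at most $\mathrm{OPT}-\gamma(Q)$, and its edges cost at most $\mathrm{OPT}/m$ each. The recorded solution therefore costs at most $\mathrm{OPT}+2k\,\mathrm{OPT}/m\le(1+\epsilon)\mathrm{OPT}$. ∎

## D Proofs of the Hardness Results

Each construction specifies a simple graph $(V,E)$, and a role, a slope $\Delta_i$, and a demand $0\le t_i\le w_i(E_i)$ for each agent. We take $a=1$ and $g_i(x_i,n_i)=\Delta_in_i$, so that $w_i(\{i,j\})=\Delta_j$ and $\theta_i=c_i$. These data can be realized in two ways.

- **Sparse realization.** Let $H=(V,E)$, and let $G^{\rm in}$ consist of the edges between non-investors. Set $c_i=t_i$ for investors and $c_i=w_i(E_i)-t_i$ for non-investors.
- **Clique realization, when all agents invest.** Let $H$ be complete, and let $G^{\rm in}$ contain exactly the pairs outside $E$. Set $c_i=t_i+\sum_{j:\{i,j\}\in G^{\rm in}}\Delta_j$.

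In both cases, the procedure of Section 3 recovers the specified $E$ and demands.

### Proof of Theorem 5.1

Let $(K,e,f,f')$ be a fork of $\tau$, and put $\sigma=\min\{w(f),w(f')\}>0$. Every agent has slope $\sigma$, except that neighbors of an agent of type $\tau$ receive the slopes prescribed by $\tau$. No agent will be adjacent to two agents of type $\tau$, so this is well defined.

We use two kinds of auxiliary agents. A *free* agent is an investor with demand 0. A *simple* agent has demand $\sigma$, and all her neighbors have slope at least $\sigma$. Thus a simple investor needs at least one of her edges to be present, and a simple non-investor needs at least one to be absent. For both kinds every nonempty set is sufficient, so they are regular.

**Part 1.** Membership in NP is immediate. Satisfiability is NP-complete when clauses have at most three literals and variables occur at most three times [Tovey, 1984]. After eliminating variables of a single sign and renaming literals, we may assume that each variable occurs once negated and once or twice unnegated.

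Create a simple non-investor for each clause, and an investor $u_v$ of type $\tau$ for each variable $v$. Assign the edge $e$ of $u_v$ to the negated occurrence of $v$. Assign $f$, and $f'$ if needed, to the unnegated occurrences. The edges of $u_v$ lead to new agents as follows.

- An edge assigned to an occurrence in a clause $\kappa$ begins a path $u_v,p,q,\kappa$. Here $p$ is a simple non-investor and $q$ is a simple investor.
- Edges in $K$, and $f'$ if it is unassigned, lead to free agents of degree one.
- All other edges lead to simple non-investors of degree one, which forces them to be absent.

On an occurrence path, if $q\kappa$ is absent then $pq$ must be present, so $u_vp$ must be absent. Conversely, given either status of $u_vp$, we can satisfy $p$ and $q$ by giving $q\kappa$ the same status and $pq$ the opposite one.

Given a satisfying assignment, include the edges $K+e$ at each true variable and $K+f+f'$ at each false variable. Complete the paths as just described. Every clause has a true literal, whose edge is absent, so all agents are satisfied.

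Conversely, suppose all agents are satisfied. By the fork conditions, each $u_v$ has $e$ present or has both $f$ and $f'$ present. Set $v$ to true exactly when $e$ is present. An absent occurrence edge then corresponds to a true literal, and every clause has such an edge.

We use the sparse realization with zero costs. Its degrees are bounded by a constant depending only on $\tau$. To make the agents of type $\tau$ non-investors, reverse every role and replace $F$ by $E\setminus F$. This preserves all the sets $S_i(F)$.

**Part 2.** We reduce from minimum vertex cover in cubic graphs, which is APX-hard [Alimonti and Kann, 2000]. Let $\Gamma$ be cubic, with $N$ vertices, $M=3N/2$ edges, and minimum cover size $\nu\ge M/3=N/2$. All agents are investors.

- For each vertex $v$, create an agent $u_v$ of type $\tau$. Her edge $e$ leads to a new simple agent $u'_v$.
- For each edge $h=\{v,v'\}$ of $\Gamma$, create a path of three simple agents $m_{h,v},m_h,m_{h,v'}$.
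- Of the three agents $m_{h,v}$ belonging to $v$, join two to $u_v$, as her edges $f$ and $f'$. Join the third to $u'_v$. Call these three edges the *ports* of $v$.
- The edges of $u_v$ in $K$ lead to simple agents of degree one, so they must be present. Her remaining edges lead to free agents of degree one.

Each edge $h$ of $\Gamma$ is associated with four edges of the construction: two ports and two path edges. Satisfying the three agents of $h$ requires at least two of these edges, and at least three if both ports are used. Two edges suffice even if either one of the ports is required.

Given a vertex cover $W$, include all copies of $K$ and the edges $u_vu'_v$ for $v\in W$. For each $h$, include two edges that satisfy its agents, using the port at its endpoint outside $W$ if there is one. Every $v\notin W$ receives all three ports, so all agents are satisfied. The cost is $|K|N+2M+|W|$.

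Conversely, take a solution of cost $b$. Replace any edge from $u_v$ to a free agent by $u_vu'_v$. This preserves feasibility, since $K+e$ is sufficient, and does not increase the cost. Now if $u_vu'_v$ is absent, all three ports of $v$ are present.

Form $W$ from all $v$ for which $u_vu'_v$ is present, together with one endpoint of each $h$ that uses both ports. Then $W$ is a vertex cover, and $|W|\le b-|K|N-2M$.

Hence

$$
\mathrm{OPT}=(|K|+3)N+\nu\le(2|K|+7)\,\nu .
$$

A $(1+\delta)$-approximation for ANM therefore yields a cover of size at most $(1+(2|K|+7)\delta)\,\nu$. The clique realization with unit costs completes the proof. ∎

### Proof of Corollary 5.2

A fork requires two distinct positive weights. If $D$ has at most one positive element, all agents are therefore regular, and Corollary 4.2 applies.

Otherwise, choose $0<\alpha<\beta$ in $D$. The type with weights $(\beta,\alpha,\alpha)$ and demand $\min\{\beta,2\alpha\}$ has a fork with $K=\emptyset$. Theorem 5.1 applies to it and uses only the slopes $\alpha$ and $\beta$. ∎

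### Proof of Proposition 5.3

Let $\Gamma$, $M$, and $\nu$ be as above. Create an agent $u_v$ of slope 1 and demand 3 for each vertex $v$, and an agent $m_h$ of slope 1 and demand 1 for each edge $h$. Add one agent $o$ of slope 3 and demand 0. Join $u_v$ to $o$ and to the three agents $m_h$ with $v\in h$. Use the clique realization with unit costs.

A cover $W$ gives a solution of cost $M+|W|$. Include $u_vo$ for $v\in W$, and one edge at each $m_h$, chosen toward the endpoint outside $W$ if there is one.

Conversely, in a solution of cost $b$, each $u_v$ that is not joined to $o$ has all three of her other edges. Take all $v$ with $u_vo$ present, and one endpoint of each $h$ for which $m_h$ has two edges. This is a cover of size at most $b-M$.

Thus $\mathrm{OPT}=M+\nu\le4\nu$, and a $(1+\delta)$-approximation yields a cover of size at most $(1+4\delta)\nu$. ∎
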